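\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
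\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ndist}{\mathsf{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\|#1\|}

\title{\textbf{When More Data Breaks the Guarantee:\\ KKT Points of ReLU Networks Beyond Linear Separability}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frei, Vardi, Bartlett and Srebro proved that on a mixture of $k$ nearly orthogonal Gaussian clusters in $\reals^d$, every KKT point of the max-margin problem for two-layer ReLU networks generalizes. Their theorem needs an upper bound on the sample size $n$. It also needs linearly separable data, which they conjectured to be unnecessary. We show that neither restriction can be removed. For every balanced distribution covered by their theorem, with noise variance $\sigma^2$, there is a threshold at $\ln n=\Theta(d/(\sigma^2k))$. Below it all KKT points generalize, and above it some KKT point has test error at least $1/2-o(1)$. For random mixtures with many more clusters than dimensions, the same failure occurs with polynomially many samples, which disproves the conjectured extension of their theorem. The bad KKT points come from a new construction, in which $d+2$ of the training examples hold almost all the neurons in a plane that carries no information about the label.
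\end{abstract}

\section{Introduction}

Once gradient flow on a homogeneous network reaches a small logistic or exponential loss, it converges in direction to a KKT point of the maximum-margin problem \cite{LL20,JT20}. This suggests an attractive route to generalization bounds: ignore the trajectory, and show that \emph{every} KKT point has a small test error. A bound of this kind holds at every width and for every initialization that leads to a small loss.

Frei, Vardi, Bartlett and Srebro \cite{FVBS23a} followed this route for two-layer ReLU networks and a mixture of $k$ Gaussians with nearly orthogonal means. They proved that all KKT points generalize, and that all of them are non-robust. Their generalization theorem has two restrictions that look like artifacts of its proof. First, the sample size must be \emph{at most} $d^{\ln(d)/4}$. They remark that such a requirement is unusual, and that removing it would be difficult. Second, the clusters must be so few that the data is linearly separable. They conjecture that their results persist for many more clusters, when separability is lost.

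In this work, we show that both restrictions reflect real limits of the KKT conditions. Our contributions are as follows:
\begin{itemize}
\item Take any distribution that satisfies the assumptions of \cite{FVBS23a} and has balanced labels. If $\ln n\geq Cd/(\sigma^2k)$, then with high probability some KKT point has test error at least $1/2-o(1)$. Hence, for a fixed distribution, the guarantee is true for small samples and false for large ones. For large $k$ it fails well before the clusters begin to overlap.
\item The exponent is tight up to a constant factor. If $n\geq k\ln^2d$ and $\ln n\leq cd/(\sigma^2k)$, then with high probability all KKT points generalize.
\item For $k\geq d\ln^2d$ clusters with random means, a KKT point with test error at least $1/2-o(1)$ exists as soon as $n\geq k^2d^C$. Thus, the generalization theorem does not extend as conjectured. Polynomially many samples also give KKT points with constant test error on the four-cluster XOR mixture, and on two clusters with a vanishing rate of label noise.
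\end{itemize}

Like the theorems of \cite{FVBS23a}, ours are statements about the set of KKT points. We do not claim that gradient flow from a random initialization reaches the bad ones. The results show that in these regimes a proof of generalization must use more than the KKT conditions.

After reviewing related work, we describe the setting in Section~\ref{sec:prelim}. Section~\ref{sec:threshold} treats the sample-size threshold and Section~\ref{sec:nonsep} treats non-separable mixtures. Both sections include proof ideas, and the complete proofs are in the appendix. Section~\ref{sec:discussion} lists some open questions.

\subsection*{Related work}

\paragraph{Generalization from the KKT conditions.}
In dimension one, the KKT conditions are informative at every sample size. Safran, Vardi and Lee \cite{SVL22} showed that if the labels come from a network of width $r$, then KKT points have $O(r)$ linear regions and hence generalize. Kornowski, Yehudai and Shamir \cite{KYS23} showed that for a constant target with label noise of rate $\epsilon$, all univariate KKT points have clean test error $O(\sqrt\epsilon)$ when the sample is large. Our results rule out multivariate analogues of the first result, and of the second for linear targets. In high dimension, benign overfitting was derived from the KKT conditions when $n\ll d$ \cite{FVBS23b,KYS23}. Later work on clustered data studies the trajectory from a small initialization \cite{MV24,LPLL25}, and the analysis in \cite{LPLL25} still requires $n\leq\exp(O(\ln^2d))$.

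\paragraph{Bad KKT points.}
Vardi, Shamir and Srebro \cite{VSS22} constructed datasets on which KKT points are not even locally optimal for the max-margin problem. The closest result to ours that we know is in \cite{KYS23}, which shows that networks \emph{without bias terms} can overfit catastrophically under label noise. There the target is constant, and the failure comes from the missing biases. We keep the biases, we need no label noise, and our first result concerns distributions on which all KKT points are known to generalize at smaller sample sizes.

\paragraph{Techniques.}
We use the standard view of norm minimization in two-layer networks as a convex problem (e.g., \cite{Bac17,WLP22}). We also compare the random dataset with a planted one, a familiar method for random structures (e.g., \cite{AC08}). To our knowledge, the use of a nearly degenerate subset of the sample to immobilize neurons is new.

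\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\hat\bh=\bh/\norm{\bh}$. For $\bx\in\reals^d$ let $\tx=(\bx,1)$. The constants $c,C$ and those hidden in $O(\cdot),\Omega(\cdot),\Theta(\cdot)$ are absolute. The dimension $d$ is always sufficiently large, and $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters. We abbreviate ``with probability $1-o(1)$'' to w.h.p.

A two-layer network of width $m$ is $\cn_\btheta(\bx)=\sum_{j=1}^mv_j\phi(\bw_j^\top\bx+b_j)$, where $\phi(z)=\max\{0,z\}$ and $\btheta$ collects all the weights and biases. Given a dataset $\cs=\{(\bx_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$, the max-margin problem is
\begin{equation}\label{eq:maxmargin}
\min_\btheta\ \tfrac12\norm{\btheta}^2\quad\text{s.t.}\quad y_i\cn_\btheta(\bx_i)\geq1\ \text{ for all }i\in[n].
\end{equation}
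Let $\bz_i=y_i\tx_i$. A feasible $\btheta$ is a \emph{KKT point} if there are multipliers $\lambda_i\geq0$, which vanish unless $y_i\cn_\btheta(\bx_i)=1$, such that for every $j$,
\begin{equation}\label{eq:kkt}
(\bw_j,b_j)=v_j\sum_{i=1}^n\lambda_i\phi'_{i,j}\bz_i,\qquad v_j=\sum_{i=1}^n\lambda_iy_i\phi(\bw_j^\top\bx_i+b_j).
\end{equation}
Here $\phi'_{i,j}$ is a subgradient of $\phi$ at $\bw_j^\top\bx_i+b_j$. It equals $1$ at positive inputs and $0$ at negative inputs, and it may be any number in $[0,1]$ at zero. This is the notion used in \cite{LL20,FVBS23a}. Adding zero neurons to a KKT point gives a KKT point.

A \emph{cluster distribution} $\cd$ is given by means $\bmu^{(1)},\ldots,\bmu^{(k)}$ of norm $\sqrt d$, labels $y^{(1)},\ldots,y^{(k)}$ that are not all equal, and $\sigma\in(0,1]$. An example is drawn by choosing $q\in[k]$ uniformly and setting $\bx\sim\ndist(\bmu^{(q)},\sigma^2I_d)$ and $y=y^{(q)}$. We always take $\cs\sim\cd^n$. We write $\err(\btheta)=\Pr_\cd[y\cn_\btheta(\bx)\leq0]$ and $p=\max_{q\neq q'}|\langle\bmu^{(q)},\bmu^{(q')}\rangle|$. Finally, $\kappa\leq1/2$ is the fraction of clusters in the smaller class, which is also the error of the best constant predictor.

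\begin{assumption}[\cite{FVBS23a}]\label{ass}
We have $k\big(p+4\sigma\sqrt d\ln d+1\big)\leq\big(d-4\sigma\sqrt d\ln d+1\big)/10$.
\end{assumption}

\begin{theorem}[{\cite[Theorem 3.1]{FVBS23a}}]\label{thm:known}
Let $\cd$ satisfy Assumption~\ref{ass}, and let $\epsilon,\delta\in(0,1)$ with $\delta^{-1}\leq\frac13d^{\ln(d)-1}$. If
\[
k\ln^2d\leq n\leq\min\Big\{\sqrt{\delta/3}\,e^{d/32},\ \tfrac{\sqrt\delta}{3}d^{\ln(d)/4},\ \tfrac\epsilon4d^{\ln(d)/2}\Big\},
\]
then with probability at least $1-\delta$, every KKT point of Problem~\eqref{eq:maxmargin} has $\err(\btheta)\leq\epsilon$.
\end{theorem}

\section{The sample-size threshold}\label{sec:threshold}

Our main result says that Theorem~\ref{thm:known} is false without an upper bound on $n$.

\begin{theorem}\label{thm:fail}
Let $\cd$ satisfy Assumption~\ref{ass}, and suppose that
\[
\ln n\geq\frac{Cd}{\kappa\sigma^2k}.
\]
Then, w.h.p. over $\cs$, at every width $m\geq n+3$ Problem~\eqref{eq:maxmargin} has a KKT point with $\err(\btheta)\geq\kappa-o(1)$.
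\end{theorem}

Thus, some KKT point is essentially no better than a constant predictor. The theorem applies to every distribution that satisfies the assumption and to an ordinary i.i.d.\ sample. It has no upper bound on $n$, so further data never restores the guarantee. When $\kappa$ is a constant, the next theorem shows that the exponent has the right order.

\begin{theorem}\label{thm:succeed}
Let $\cd$ satisfy Assumption~\ref{ass}, and suppose that $n\geq k\ln^2d$ and $\ln n\leq cd/(\sigma^2k)$. Then, w.h.p. over $\cs$, every KKT point of Problem~\eqref{eq:maxmargin}, of any width, has $\err(\btheta)\leq1/d$.
\end{theorem}

\begin{example}
Take orthogonal means, balanced labels, $\sigma=1$, and the largest number of clusters allowed by Assumption~\ref{ass}, namely $k=\Theta(\sqrt d/\ln d)$. Theorem~\ref{thm:known} covers $\ln n=O(\ln^2d)$. The true threshold is $\ln n=\Theta(\sqrt d\ln d)$.
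\end{example}

In \cite{FVBS23a}, the upper bound on $n$ is motivated by the overlap of the clusters in an exponentially large sample, which acts as label noise. For large $k$ the failure comes much earlier. When $\ln n=\Theta(d/(\sigma^2k))$, w.h.p. the noise in each training example has inner product $O(d/\sqrt k)$ with each mean. Hence the robust network
\begin{equation}\label{eq:robust}
\bx\mapsto\sum_{q=1}^ky^{(q)}\phi\big(4\langle\bmu^{(q)},\bx\rangle/d-2\big)
\end{equation}
of \cite{FVBS23a} still fits the entire sample, and no training example is near its decision boundary. What does change is linear separability. The proofs show that w.h.p. the sample is linearly separable in Theorem~\ref{thm:succeed}, and is not in Theorem~\ref{thm:fail}.

\subsection{Proof ideas}\label{sec:ideas}

Theorem~\ref{thm:fail} is proved in Appendix~\ref{app:fail}. Fix a plane in $\reals^{d+1}$ such that the projection of $\tx$ onto it says almost nothing about the label. Neurons $(\bw_j,b_j)$ from this plane can still interpolate the data. If we minimize the norm over such networks, then Eq.~\eqref{eq:kkt} holds along the plane. The difficulty is to make it hold, for every neuron, in the other $d-1$ directions, which include the informative ones.

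We choose the plane to be orthogonal to $d-1$ of the vectors $\tx_i$, and call these examples \emph{pins}. Every neuron in the plane has input zero on every pin. It therefore has $d-1$ free subgradients, one for each missing equation. For the solution of these equations to lie in $[0,1]$, we need the multipliers of the pins to be very large, and we need the subgradients to be adjustable both upwards and downwards.

Three more examples, the \emph{anchors}, provide both properties. Each anchor $r\in\{1,2,3\}$ satisfies
\[
\bz_r+\sum_{\text{pins }l}\beta_{rl}\bz_l\approx\zero,\qquad\beta_{rl}\in[\tfrac12,3],
\]
with an error of order $\delta=n^{-\sqrt d}$. Fitting the anchors forces multipliers $\lambda_r$ of order $1/\delta$, and then $\lambda_l\approx\sum_r\lambda_r\beta_{rl}$ for the pins. All other multipliers remain polynomial in $n$. The subgradient that neuron $j$ needs at pin $l$ is then
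\[
\phi'_{l,j}\approx\frac{\sum_r\lambda_r\beta_{rl}\phi'_{r,j}}{\sum_r\lambda_r\beta_{rl}}.
\]
The projections of the anchors surround the origin of the plane. So every neuron in the plane is active on one anchor and inactive on another, and this ratio is strictly between $0$ and $1$. Two neurons outside the plane fit the pins themselves, and we arrange that they are inactive on almost all test examples.

A random sample contains pins and anchors because it offers about $(n/d)^{d}$ candidate tuples, while only six scalar conditions must hold to high precision. The positivity of the coefficients $\beta_{rl}$ requires examples that deviate from their means by about $\sqrt{d/k}$ in a prescribed direction. This is the source of the exponent $d/(\sigma^2k)$.

Theorem~\ref{thm:succeed} is proved in Appendix~\ref{app:succeed}. Linear separability bounds the sum of the multipliers of the examples on which a given neuron is active. This controls each cluster on which some neuron is almost everywhere active. We show that such clusters carry at least half of $\sum_i\lambda_i=\norm{\btheta}^2/2$. Hence all KKT points have norm polynomial in $d$, and uniform convergence applies.

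\section{Mixtures that are not linearly separable}\label{sec:nonsep}

When the means themselves are not linearly separable, the pins need not come from the tails of the clusters, and polynomially many samples can suffice. We begin with the setting of the conjecture in \cite[Section 5]{FVBS23a}. We take their first example, random means with $\sigma=1$, and increase the number of clusters.

\begin{theorem}\label{thm:random}
Let $k\geq d\ln^2d$ be even and let $\sigma=1$. Draw the means independently and uniformly from the sphere of radius $\sqrt d$, and give the label $1$ to the first $k/2$ of them and $-1$ to the others. If $n\geq k^2d^C$, then w.h.p. over the means and $\cs$, at every width $m\geq n+3$ Problem~\eqref{eq:maxmargin} has a KKT point with $\err(\btheta)\geq\frac12-o(1)$.
\end{theorem}

If $k$ is polynomial in $d$, then w.h.p. the means are still nearly orthogonal, with $p=O(\sqrt{d\ln d})$, and the network in Eq.~\eqref{eq:robust} has test error $e^{-\Omega(d)}$. Moreover, $n=k^2d^C$ meets all the requirements on $n$ in Theorem~\ref{thm:known}. Hence that theorem does not extend to this number of clusters.

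A large number of clusters is not needed for the guarantee to fail.

\begin{theorem}\label{thm:xor}
Let $\cd$ be a cluster distribution with $\sigma=1$ and $\kappa=1/2$. Suppose that the means span at most $d-2$ dimensions, and that the convex hull of the means of each class contains the origin. If $n\geq k^2d^C$, then w.h.p. over $\cs$, at every width $m\geq n+3$ Problem~\eqref{eq:maxmargin} has a KKT point with $\err(\btheta)\geq1/20$.
\end{theorem}

\begin{example}
Theorem~\ref{thm:xor} covers the following distributions with polynomially many samples:
\begin{itemize}
\item The XOR mixture, with positive means $\pm\bmu^{(1)}$ and negative means $\pm\bmu^{(2)}$, where $\bmu^{(1)}\perp\bmu^{(2)}$. Here four neurons achieve error $e^{-\Omega(d)}$.
\item Two oppositely labeled clusters at $\pm\bmu$, with labels flipped with probability $1/d$. To write this as a cluster distribution, repeat each mean $d$ times and flip the label of one copy. A linear classifier achieves error $1/d+e^{-\Omega(d)}$.
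\end{itemize}
\end{example}

\subsection{Proof ideas}

Both theorems are proved in Appendix~\ref{app:nonsep}, using the construction from Section~\ref{sec:ideas}. The resulting network sees the input only through a four-dimensional projection. For random means, we show that all such projections are uninformative simultaneously. In Theorem~\ref{thm:xor}, the two neurons outside the plane are inactive on more than a tenth of the distribution, and there the prediction is nearly independent of the label.

\section{Discussion}\label{sec:discussion}

We determined, up to a constant in the exponent, the sample sizes at which the KKT conditions imply generalization on clustered data. We also showed that the implication fails at polynomial sample sizes for several basic non-separable mixtures. Two questions remain open.

First, our construction places neurons on kinks at pins of both labels, and we do not expect the resulting points to be local minima of Problem~\eqref{eq:maxmargin}. It is possible that in these distributions all local minima, or all limits of gradient flow from a generic initialization, generalize for large $n$.

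Second, the constants in Theorems~\ref{thm:fail} and~\ref{thm:succeed} differ. It would be interesting to know whether bad KKT points first appear exactly when the sample stops being linearly separable.

\begin{thebibliography}{FVBS23b}\small
\bibitem[AC08]{AC08} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.
\bibitem[Bac17]{Bac17} F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
\bibitem[BM02]{BM02} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. JMLR, 2002.
\bibitem[Cla90]{Cla90} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem[FVBS23a]{FVBS23a} S. Frei, G. Vardi, P. L. Bartlett and N. Srebro. The double-edged sword of implicit bias: generalization vs.\ robustness in ReLU networks. arXiv:2303.01456.
\bibitem[FVBS23b]{FVBS23b} S. Frei, G. Vardi, P. L. Bartlett and N. Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. arXiv:2303.01462.
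\bibitem[HW87]{HW87} D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. Discrete \& Computational Geometry, 1987.
\bibitem[JT20]{JT20} Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
\bibitem[KYS23]{KYS23} G. Kornowski, G. Yehudai and O. Shamir. From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141.
\bibitem[LL20]{LL20} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
\bibitem[LPLL25]{LPLL25} B. Li, Z. Pan, K. Lyu and J. Li. Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. ICLR, 2025. arXiv:2410.10322.
\bibitem[MV24]{MV24} H. Min and R. Vidal. Can implicit bias imply adversarial robustness? arXiv:2405.15942.
\bibitem[SVL22]{SVL22} I. Safran, G. Vardi and J. D. Lee. On the effective number of linear regions in shallow univariate ReLU networks: convergence guarantees and implicit bias. arXiv:2205.09072.
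\bibitem[VSS22]{VSS22} G. Vardi, O. Shamir and N. Srebro. On margin maximization in linear and ReLU networks. arXiv:2110.02732.
\bibitem[WLP22]{WLP22} Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of two-layer ReLU neural networks: an exact characterization of the optimal solutions. arXiv:2006.05900.
\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

All three negative results follow from the next theorem, which does not use Assumption~\ref{ass}. Write $\bx=(\bx',\bx'')$ with $\bx'\in\reals^2$ and $\bx''\in\reals^{d-2}$, and let $\pi_0:\reals^{d+1}\to\reals^2$ return the first two coordinates. Given $\rho\geq1$, call a mean $\bmu$ \emph{admissible} if $\norm{\bmu'}\leq\rho$.

\begin{theorem}\label{thm:general}
Let $\cd$ be a cluster distribution and let $\rho\geq1$. Suppose that for each label, the convex hull of the admissible means with that label contains a point of norm at most $\rho$. If $n\geq k^2d^Ce^{C\rho^2/\sigma^2}$, then w.h.p. Problem~\eqref{eq:maxmargin} has a KKT point of width at most $n+3$ such that
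\begin{equation}\label{eq:form}
\cn_\btheta(\bx)=F(\pi\tx)+\phi(\bh_1^\top\tx)-\phi(\bh_2^\top\tx).
\end{equation}
Here $F$ is a function on $\reals^2$, the map $\pi$ is linear with $\norm{\pi-\pi_0}\leq\sigma d^{-3}$, and $\norm{\hat\bh_j-\pi^\top\bnu_j}\leq\sigma d^{-3}$ for unit vectors
\begin{equation}\label{eq:nu}
\bnu_1=\tfrac1{\sqrt5}(2,1)+o(1),\qquad\bnu_2=-\tfrac1{\sqrt5}(1,2)+o(1).
\end{equation}
\end{theorem}

Section~\ref{app:data} finds the pins and anchors. Section~\ref{app:convex} analyzes a convex problem built from them, and Section~\ref{app:kkt} turns its solution into a KKT point. Section~\ref{app:error} deduces Theorem~\ref{thm:fail}.

Throughout this appendix, $\delta=n^{-\sqrt d}$, and $\poly$ denotes a quantity bounded by $n^{O(1)}$. In particular, $\sqrt\delta\cdot\poly$ is smaller than any fixed power of $1/n$. We take $C$ large enough that $n\geq(d/\sigma)^{10}$.

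\subsection{Training dataset properties}\label{app:data}

We look for a partition of $[n]$ into a set $P$ of $d-1$ pins, a set $A$ of three anchors, and the rest $R$. After reindexing, $A=\{1,2,3\}$. We also look for a $2\times(d+1)$ matrix $\pi$ with orthonormal rows and $\norm{\pi-\pi_0}\leq\sigma d^{-3}$. They should have four properties, of which the first two are:
\begin{enumerate}[label=(P\arabic*)]
\item\label{p1} We have $\norm{\tx_i}\leq n$ for all $i$, and $\{\bz_l\}_{l\in P}$ is a basis of $\ker\pi$. The coefficients $[\bv]_l$ defined by $\bv=\pi^\top\pi\bv+\sum_{l\in P}[\bv]_l\bz_l$ satisfy $|[\bv]_l|\leq n\norm{\bv}$ for all $\bv\in\reals^{d+1}$.
\item\label{p2} We have $y_1=y_2=-1$ and $y_3=1$. For $r\in A$ and $l\in P$, the numbers $\beta_{rl}:=-[\bz_r]_l$ lie in $[\frac12,3]$, and $\beta_r:=1+\sum_l\beta_{rl}$ is within $\sqrt d$ of $4d/3$. Moreover, $\norm{\pi\tx_r-\delta\bp_r}\leq\delta/d$, where
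\[
\bp_1=(-1,0),\qquad\bp_2=(0,-2),\qquad\bp_3=(1,2).
\]
\end{enumerate}
Let $\be_r=\pi\tx_r/\norm{\pi\tx_r}$ and $K_r=\beta_r/\norm{\pi\tx_r}$. Define $\bg_1,\bg_2\in\reals^2$ by
\[
\bg_1^\top\be_1=-K_1,\qquad\bg_1^\top\be_2=-K_2,\qquad\bg_2=-K_3\be_3,
\]
and let $\bnu_j=\hat\bg_j$. By \ref{p2}, we have $\norm{\bg_j}=\Theta(d/\delta)$, and Eq.~\eqref{eq:nu} holds. Let $\mathcal V=\{\be_1,\be_2,\be_3,\bnu_1,\bnu_2\}$. Up to $o(1)$, the inner products of $\bnu_1$ and $\bnu_2$ with these vectors are
\begin{equation}\label{eq:table}
\begin{array}{c|ccccc}
&\be_1&\be_2&\be_3&\bnu_1&\bnu_2\\\hline
\bnu_1&-2/\sqrt5&-1/\sqrt5&4/5&1&-4/5\\
\bnu_2&1/\sqrt5&2/\sqrt5&-1&-4/5&1
\end{array}
\end{equation}
so all of them exceed $0.4$ in absolute value. The other two properties are:
\begin{enumerate}[label=(P\arabic*),start=3]
\item\label{p3} For $i\in R$, the point $\pi\tx_i$ is at distance at least $n^{-4}$ from the lines $\bnu_1^\perp$ and $\bnu_2^\perp$, and from the line spanned by $\pi\tx_{i'}$ for every other $i'\in A\cup R$.
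\item\label{p4} For every $\bom\in\mathcal V$ and $s\in\{\pm1\}$, there are weights $\alpha_i\geq0$, $i\in R$, with $\sum_i\alpha_i\bz_i=s\pi^\top\bom$ and $\sum_i\alpha_i\norm{\pi\tx_i}\leq4$. Whenever $\alpha_i>0$, the vector $\pi\tx_i/\norm{\pi\tx_i}$ is within $10^{-4}$ of $\bom$.
\end{enumerate}

\begin{proposition}\label{prop:data}
Under the assumptions of Theorem~\ref{thm:general}, w.h.p. there exist $P,A,R$ and $\pi$ that satisfy \ref{p1}--\ref{p4}.
\end{proposition}

We will plant the pins and anchors in the sample. The first lemma gives a condition under which planting barely changes the distribution of $\cs$.

\begin{lemma}\label{lem:plant}
Let $\cq$ be a distribution on $M$-tuples of examples. Suppose that for each $S\subseteq[M]$, its marginal on $S$ has a density $L_S$ with respect to $\cd^{S}$, and that $\E_{\cd^S}[L_S^2]\leq\Gamma^{|S|}$. Fix $M$ disjoint groups of $N=\lfloor n/M\rfloor$ indices, and choose a uniformly random index from each group. Place a tuple from $\cq$ at these indices, and draw the other examples independently from $\cd$. Then the $\chi^2$-divergence of the resulting distribution from $\cd^n$ is at most $(1+\Gamma/N)^M-1$.
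\end{lemma}
\begin{proof}
Its density $L$ with respect to $\cd^n$ is the average of $L_{[M]}$ over the $N^M$ choices of indices. Suppose that two choices agree exactly in the groups $S$. Integrating out the other examples shows that the product of their terms has expectation $\E[L_S^2]$. Two independent choices agree in the groups $S$ with probability $N^{-|S|}$. Hence $\E[L^2]\leq\sum_S(\Gamma/N)^{|S|}=(1+\Gamma/N)^M$.
\end{proof}

We will use the following estimate twice. If $\bmu$ is a mean with label $y$, then $\cd$ dominates $1/k$ times the corresponding cluster. So the density $L_\bc$, with respect to $\cd$, of an example with label $y$ and input drawn from $\ndist(\bc,\sigma^2I_d)$ satisfies
\begin{equation}\label{eq:shift}
\E_\cd[L_\bc^2]\leq k\exp\big(\norm{\bc-\bmu}^2/\sigma^2\big).
\end{equation}

The next lemma constructs the tuple that we plant.

\begin{lemma}\label{lem:tuple}
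There is a distribution $\cq$ on tuples indexed by $P\cup A$ that satisfies the hypothesis of Lemma~\ref{lem:plant} with $M=d+2$ and $\Gamma\leq n^{2/3}$. W.h.p., a tuple from $\cq$ satisfies \ref{p1} and \ref{p2} for a suitable $\pi$.
\end{lemma}
\begin{proof}
\textbf{Coefficients.} Give the anchors the labels in \ref{p2}. Split $P$ into six blocks $P_{a,y}$ of size $d/6+O(1)$, for $a\in[3]$ and $y\in\{\pm1\}$, and give the pins in $P_{a,y}$ the label $y$. Let $B=[B_P,I_3]$ be the $3\times M$ matrix with
\[
B_{rl}=\frac{(1+\one[a=r])\,d/6+\one[a=r,\ y=-y_r]}{|P_{a,y}|}=1+\one[a=r]+O(1/d)\qquad\text{for }l\in P_{a,y}.
\]
Then $\sum_{l\in P\cup A}B_{rl}y_l=0$ and $\sum_{l\in P}B_{rl}=4d/3+1$, and all eigenvalues of $BB^\top$ are $\Theta(d)$. Let $\Pi^\perp=B^\top(BB^\top)^{-1}B$ and $\Pi=I-\Pi^\perp$. The projection $\Pi^\perp$ has rank three and diagonal entries $O(1/d)$.

\textbf{Centers.} For each $l\in P\cup A$, independently choose a random admissible mean $\bmu_l$ with label $y_l$, such that $\norm{\E\bmu_l}\leq\rho$. Then $\E\norm{\sum_lB_{rl}y_l\bmu_l}^2=O(d^2\rho^2+d^2)$. So we can fix a choice for which all three sums have norm $O(d\rho)$. Let $U$ be the matrix with rows $y_l\bmu_l''$. The rows of $\Pi^\perp U$ have norm $O(\rho)$. Therefore, the centers $\bc_l=(\zero,y_l(\Pi U)_l)\in\reals^d$ satisfy $\norm{\bc_l-\bmu_l}=O(\rho)$.

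\textbf{The last $d-2$ coordinates.} Let $\eta=\sigma^2d^{-8}$. With a standard Gaussian matrix $G$, let the vectors $y_l\bx_l''$ be the rows of
\[
Z''=\Pi U+\sigma(\Pi+\eta\Pi^\perp)G.
\]
W.h.p., all rows have norm $O(\sqrt d)$, and $\norm{BZ''}=\sigma\eta\norm{BG}=O(\sigma\eta d)$.

The restriction of $\Pi$ to $P\times P$ is $(I+B_P^\top B_P)^{-1}\succeq\Omega(1/d)I$. Thus, each point $\bx_l''$, $l\in P$, contains a spherical Gaussian summand of variance $\Omega(\sigma^2/d)$ that is independent of everything else. By a union bound, w.h.p. each of these $d-1$ points in $\reals^{d-2}$ is at distance at least $\sigma/d^2$ from the affine hull of the others. Their barycentric coordinate functions then have gradients of norm at most $d^2/\sigma$ and constant terms $O(d^{5/2}/\sigma)$. Hence the square matrix $X$ with rows $(\bx_l'',1)$, $l\in P$, satisfies
\begin{equation}\label{eq:inverse}
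\norm{X^{-1}}\leq d^4/\sigma.
\end{equation}
On these events, there is a unique $\bar B=[\bar B_P,I_3]$ such that $\sum_l\bar B_{rl}y_l(\bx_l'',1)=\zero$ for all $r$, and it satisfies $\norm{\bar B-B}=O(\eta d^5)=O(d^{-3})$. If any of the events fails, set $\bar B=B$. Define $\bar\Pi$ and $\bar\Pi^\perp$ from $\bar B$ as before. Again $\bar\Pi^\perp$ has rank three and diagonal entries $O(1/d)$.

\textbf{The first two coordinates.} Let $V$ be the $3\times2$ matrix with rows $y_r\delta\bp_r$. With a new standard Gaussian matrix $G'$, let the vectors $y_l\bx_l'$ be the rows of
\[
Z'=\bar B^\top(\bar B\bar B^\top)^{-1}V+(\eta\bar\Pi+\delta^2\bar\Pi^\perp)G'.
\]
This completes the definition of $\cq$. W.h.p., $\norm{Z'}=O(\eta\sqrt d)$ and $\norm{\bar BZ'-V}\leq\delta^2d$.

\textbf{The properties.} Let $T$ be the matrix with $\bx_l'=T(\bx_l'',1)$ for all $l\in P$. By Eq.~\eqref{eq:inverse}, $\norm{T}=O(\sigma d^{-7/2})$. Set $\pi=(I_2+TT^\top)^{-1/2}[I_2,-T]$. This matrix has orthonormal rows, vanishes on the pins, and satisfies $\norm{\pi-\pi_0}\leq\sigma d^{-3}$. Eq.~\eqref{eq:inverse} gives \ref{p1} for the tuple. For $r\in A$ we have
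\[
\bz_r+\sum_{l\in P}\bar B_{rl}\bz_l=\big((\bar BZ')_r,\zero\big).
\]
Applying $\pi$ gives $\pi\tx_r=\delta\bp_r+O(\delta d^{-3})$. Applying $[\cdot]_l$ gives $\beta_{rl}=\bar B_{rl}+O(n\delta)=B_{rl}+O(d^{-3})$. This proves \ref{p2}.

\textbf{The densities.} Fix a nonempty $S$. For $0<\epsilon\leq1/2$, let $\Sigma$ be the restriction of $I-(1-\epsilon^2)\Pi^\perp$ to $S\times S$. Then $\det\Sigma\geq1-O(|S|/d)$ by the bound on the diagonal, and $\det\Sigma\geq\epsilon^6$ by the bound on the rank. We use the first bound when $|S|/d$ is below a small constant and the second otherwise, and get $\det\Sigma\geq\epsilon^{O(|S|/d)}$. Since $\Sigma\preceq I$, the density of $\ndist(\zero,\Sigma)$ is at most $\epsilon^{-O(|S|/d)}$ times that of $\ndist(\zero,I)$. The same holds with $\bar\Pi^\perp$ in place of $\Pi^\perp$.

Apply this to the $d-2$ independent columns of $Z''$, with $\epsilon=\eta$. The density of $(\bx_l'')_{l\in S}$ is at most $\eta^{-O(|S|)}$ times that of independent vectors from $\ndist(\bc_l'',\sigma^2I)$.

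Next, condition on $Z''$ and apply it to the two columns of $Z'$, with $\epsilon=\delta^2/\eta$. The conditional density of $(\bx_l')_{l\in S}$ is at most $\delta^{-O(|S|/d)}$ times the density of a Gaussian with covariance $\eta^2I$ and a mean of norm at most $\sigma$. Since $\eta^2\leq\sigma^2/2$, the latter is at most $e(\sigma/\eta)^{2|S|}$ times the density of $\ndist(\zero,\sigma^2I)$. This bound does not depend on $Z''$.

Multiplying the bounds and using Eq.~\eqref{eq:shift}, we may take
\[
\Gamma=k\,\eta^{-O(1)}e^{O(\rho^2/\sigma^2)}\cdot\delta^{-O(1/d)}\leq\sqrt n\cdot n^{O(1/\sqrt d)}\leq n^{2/3},
\]
provided that $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
We have $M\Gamma/N=O(d^2n^{-1/3})=o(1)$. By Lemma~\ref{lem:plant}, the planted distribution is within $o(1)$ of $\cd^n$ in total variation, so it suffices to prove the claim for it. Condition on a planted tuple that satisfies \ref{p1} and \ref{p2}. This fixes $\pi$ and $\mathcal V$, and the examples in $R$ remain i.i.d.\ from $\cd$.

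Gaussian tails give $\norm{\tx_i}\leq n$ for all $i\in R$ w.h.p. Within each cluster, $\pi\tx_i$ is Gaussian with covariance at least $\sigma^2I_2/2$. It is therefore within $n^{-4}$ of a given line with probability $O(n^{-4}/\sigma)=O(n^{-3})$, and a union bound gives \ref{p3}.

We turn to \ref{p4}. Let $\pi_w$ consist of the first $d$ columns of $\pi$. We claim that for any fixed label $y$ and any fixed $\bp\in\reals^d$ with $\norm{\bp}\leq3$, w.h.p.
\begin{equation}\label{eq:hull}
\bp\in\mathrm{conv}\big\{\bx_i:\ i\in R,\ y_i=y,\ \norm{\pi_w(\bx_i-\bp)}\leq10^{-5}\big\}.
\end{equation}
Let $\bar\bmu$ be a convex combination of admissible means with label $y$ such that $\norm{\bar\bmu}\leq\rho$. For each such mean $\bmu$, let $\bc(\bmu)$ be $\bp$ plus the orthogonal projection of $\bmu-\bar\bmu$ onto $\ker\pi_w$. Then $\norm{\bc(\bmu)-\bmu}=O(\rho)$, and $\bp$ is a convex combination of the points $\bc(\bmu)$. For $\ba\in\reals^d$, consider
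\[
S_\ba=\big\{\bx:\ \ba^\top(\bx-\bp)\geq0,\ \norm{\pi_w(\bx-\bp)}\leq10^{-5}\big\}.
\]
Some $\bmu$ has $\ba^\top(\bc(\bmu)-\bp)\geq0$. By the symmetry of the Gaussian and $\sigma\leq1$, the set $S_\ba$ has probability $\Omega(1)$ under $\ndist(\bc(\bmu),\sigma^2I_d)$. By Eq.~\eqref{eq:shift} and Cauchy--Schwarz, $\cd(S_\ba\times\{y\})\geq e^{-O(\rho^2/\sigma^2)}/k\geq n^{-1/2}$.

These sets form a family of VC dimension at most $d$. By the $\epsilon$-net theorem \cite{HW87}, $O(d\epsilon^{-1}\ln(1/\epsilon))$ examples suffice to meet all of its members of probability at least $\epsilon$, except with probability $\epsilon$. Taking $\epsilon=n^{-1/2}$, we see that w.h.p. the examples in $R$ meet every $S_\ba\times\{y\}$. So no hyperplane strictly separates $\bp$ from the points in Eq.~\eqref{eq:hull}, which proves the claim.

Now fix $\bom$ and $s$. The last coordinate $b$ of $\pi^\top\bom$ satisfies $|b|\leq d^{-3}$. Choose $\bp_-\in\reals^d$ with $\pi\tilde\bp_-=\bom$ and $\norm{\bp_-}\leq1.1$, and define $\bp_+$ by
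\[
(1+b)\tilde\bp_+-\tilde\bp_-=\pi^\top\bom.
\]
Then $\norm{\bp_+}\leq3$ and $\pi\tilde\bp_+=2\bom/(1+b)$. Use Eq.~\eqref{eq:hull} to represent $\bp_+$ by examples with label $s$, and $\bp_-$ by examples with label $-s$. Substituting into the last display and multiplying by $s$ gives the weights in \ref{p4}.
\end{proof}

\subsection{An auxiliary convex problem}\label{app:convex}

From now on we assume \ref{p1}--\ref{p4}, and the argument is deterministic. Let $H=P\cup A$ and $H_\pm=\{l\in H:y_l=\pm1\}$.

A \emph{planar network} is a function $F(\bv)=\sum_tc_ts_t\phi(\bu_t^\top\bv)$ on $\reals^2$, where $c_t>0$, $s_t\in\{\pm1\}$ and $\norm{\bu_t}=1$. Its \emph{cost} is $\sum_tc_t$. Its values on the data are $F_i=F(\pi\tx_i)$, and they vanish on the pins. We first show that the other values can be set one at a time.

\begin{lemma}\label{lem:hat}
For each $i\in A\cup R$, some planar network has $F_i=1$ and $F_{i'}=0$ for all $i'\neq i$. If $i\in R$, it can be chosen with cost at most $\poly$.
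\end{lemma}
\begin{proof}
Let $\bom$ be the direction of $\pi\tx_i$, and let $\bom_\perp$ be a unit vector orthogonal to it. For $\epsilon>0$,
\[
\phi\big((\bom_\perp+\epsilon\bom)^\top\bv\big)+\phi\big((\bom_\perp-\epsilon\bom)^\top\bv\big)-2\phi(\bom_\perp^\top\bv)=\phi\big(\epsilon|\bom^\top\bv|-|\bom_\perp^\top\bv|\big).
\]
The projections of the examples in $A\cup R$ span distinct lines, so for small $\epsilon$ this function is nonzero on example $i$ only. If $i\in R$, then by \ref{p1} and \ref{p3} we can take $\epsilon=n^{-5}$, and the value on example $i$ is at least $n^{-9}$. Rescaling proves the lemma.
\end{proof}

For a vector $(F_i)_{i\in A\cup R}$, let $\norm{F}_*$ be the least cost of a planar network with these values. This is a norm. Indeed, its unit ball is the convex hull of the compact symmetric set $\{\pm(\phi(\bu^\top\pi\tx_i))_i:\norm{\bu}=1\}$, which spans the space by Lemma~\ref{lem:hat}. By Carath\'eodory's theorem, the least cost is attained with at most $n+1$ neurons.

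For $j\in\{1,2\}$, let $\chi_{ij}=1$ if $i\in H$, and $\chi_{ij}=\one[\bnu_j^\top\pi\tx_i>0]$ if $i\in R$. These are the intended activation patterns of the two neurons outside the plane. Define
\[
f_i=\chi_{i1}\bh_1^\top\tx_i-\chi_{i2}\bh_2^\top\tx_i+F_i,
\]
and consider the following convex problem in $\bh_1,\bh_2\in\reals^{d+1}$ and $(F_i)_{i\in A\cup R}$:
\begin{equation}\label{eq:convex}
\min\ \norm{\bh_1}+\norm{\bh_2}+\norm{F}_*\quad\text{s.t.}\quad
\begin{cases}
y_if_i\geq1&\text{for }i\in[n],\\
\bh_1^\top\tx_l\geq0&\text{for }l\in H_-,\\
\bh_2^\top\tx_l\geq0&\text{for }l\in H_+.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:upper}
Problem~\eqref{eq:convex} is feasible, and its value is at most $2\norm{\bg_1}+2\norm{\bg_2}+\poly$.
\end{lemma}
\begin{proof}
Define $\bell\in\reals^{d+1}$ by $\bell^\top\bv=\sum_{l\in P}[\bv]_l$. Then $\norm{\bell}\leq\poly$. Also, $\bell^\top\bz_l=1$ for $l\in P$, and $\bell^\top\bz_r=1-\beta_r$ for $r\in A$. Take
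\[
\bh_1=\pi^\top\bg_1+\bell+(\zero,b),\qquad\bh_2=\pi^\top\bg_2+(\zero,b),\qquad F(\bv)=\phi(\bg_2^\top\bv)-\phi(\bg_1^\top\bv).
\]
For $l\in H$ we have $|\bg_j^\top\pi\tx_l|=O(d)$, so the last two groups of constraints hold for some $0<b\leq\poly$. Moreover,
\[
f_l=\bell^\top\tx_l+\phi(-\bg_2^\top\pi\tx_l)-\phi(-\bg_1^\top\pi\tx_l)\qquad\text{for }l\in H.
\]
Thus $y_lf_l=1$ on the pins. On the anchors, the definition of $\bg_j$ and the signs in Eq.~\eqref{eq:table} give $y_rf_r=(1-\beta_r)+\beta_r=1$. For $i\in R$ the terms involving $\bg_1$ and $\bg_2$ cancel, so $|f_i|\leq\poly$. By Lemma~\ref{lem:hat}, we can change all of these values to $y_i$ at an additional cost of $\poly$.
\end{proof}

The objective is coercive, so there is an optimal solution $(\bh_1,\bh_2,F)$. Fix one, together with a planar network $F(\bv)=\sum_tc_ts_t\phi(\bu_t^\top\bv)$ of cost $\norm{F}_*$ that represents it. Write $\bar\bh_j=\pi\bh_j$, and for $\bom\in\mathcal V$ let
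\[
E(\bom)=\one[\bnu_1^\top\bom>0]\,\bar\bh_1^\top\bom-\one[\bnu_2^\top\bom>0]\,\bar\bh_2^\top\bom+F(\bom).
\]
We also define
\[
D_t=1-s_t\big(\phi(\bu_t^\top\bnu_2)-\phi(\bu_t^\top\bnu_1)\big)\geq0,\qquad W=\sum_tc_tD_t=\norm{F}_*-F(\bnu_2)+F(\bnu_1).
\]
The next lemma shows that, at the scale $1/\delta$, the optimum looks like the feasible point above.

\begin{lemma}\label{lem:structure}
We have $W\leq\poly$, and $|E(\bom)|\leq\poly$ for all $\bom\in\mathcal V$. For $j\in\{1,2\}$, we have $\bar\bh_j^\top\bnu_j\geq2/\delta$ and $\norm{\hat\bh_j-\pi^\top\bnu_j}\leq\sqrt\delta\cdot\poly$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:E}
|E(\bom)|\leq W/50\qquad\text{for all }\bom\in\mathcal V.
\end{equation}
Take the weights from \ref{p4} for $\bom$ and $s$. By feasibility, $\sum_i\alpha_iy_if_i\geq0$. We compare this sum with $sE(\bom)$, term by term. The terms with $\bh_1$ and $\bh_2$ agree, because $\chi_{ij}=\one[\bnu_j^\top\bom>0]$ whenever $\alpha_i>0$. The term of neuron $t$ agrees if $|\bu_t^\top\bom|>10^{-4}$, because then $\bu_t^\top\pi\tx_i$ has the sign of $\bu_t^\top\bom$ whenever $\alpha_i>0$. For any other neuron, the difference is at most
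\[
c_t\Big(2\cdot10^{-4}\sum_i\alpha_i\norm{\pi\tx_i}+10^{-4}\Big)\leq9\cdot10^{-4}c_t.
\]
By Eq.~\eqref{eq:table}, such a neuron has $\norm{\bu_t-\bnu_j}\geq0.39$ for both $j$, and hence $D_t\geq0.39^2/2>1/20$. These neurons therefore have total cost at most $20W$. Thus $sE(\bom)\geq-W/50$ for both signs $s$, which is Eq.~\eqref{eq:E}.

Next, add the margin constraint of anchor $r$ to the margin constraints of the pins, taken with weights $\beta_{rl}$. Since $\bz_r+\sum_l\beta_{rl}\bz_l=\pi^\top\pi\bz_r$, dividing by $\norm{\pi\tx_r}$ gives
\[
y_r\big((\bar\bh_1-\bar\bh_2)^\top\be_r+F(\be_r)\big)\geq K_r.
\]
The left side equals $-\bar\bh_1^\top\be_r-E(\be_r)$ for $r\in\{1,2\}$, and $-\bar\bh_2^\top\be_3+E(\be_3)$ for $r=3$. Write $\bnu_1=-m_1\be_1-m_2\be_2$, where $(m_1,m_2)=(2,1)/\sqrt5+o(1)$. Then $\norm{\bg_1}=m_1K_1+m_2K_2$. Also, $\bnu_2=-\be_3$ and $\norm{\bg_2}=K_3$. Using Eq.~\eqref{eq:E} and $m_1+m_2\leq2$, we obtain
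\begin{equation}\label{eq:hlarge}
\bar\bh_j^\top\bnu_j\geq\norm{\bg_j}-W/25\qquad\text{for }j\in\{1,2\}.
\end{equation}
Applying Eq.~\eqref{eq:E} at $\bnu_1$ and $\bnu_2$ gives
\[
\norm{F}_*=F(\bnu_2)-F(\bnu_1)+W\geq\bar\bh_1^\top\bnu_1+\bar\bh_2^\top\bnu_2+\tfrac{24}{25}W.
\]
Combining the last two displays, the optimal value is at least
\[
2\norm{\bg_1}+2\norm{\bg_2}+\tfrac45W+\sum_{j=1}^2\big(\norm{\bh_j}-\bar\bh_j^\top\bnu_j\big).
\]
By Lemma~\ref{lem:upper}, the nonnegative quantities $W$ and $\norm{\bh_j}-\bar\bh_j^\top\bnu_j$ are at most $\poly$. The remaining claims follow from Eq.~\eqref{eq:E}, Eq.~\eqref{eq:hlarge}, and the identity $\norm{\hat\bh_j-\pi^\top\bnu_j}^2=2(\norm{\bh_j}-\bar\bh_j^\top\bnu_j)/\norm{\bh_j}$.
\end{proof}

\subsection{From the convex problem to a KKT point}\label{app:kkt}

We first check that $\bh_1$ and $\bh_2$ have the intended activation patterns.

\begin{lemma}\label{lem:pattern}
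For $i\in R$, the number $\bh_j^\top\tx_i$ is nonzero and has the sign of $\bnu_j^\top\pi\tx_i$. For $l\in H$, both $\bh_1^\top\tx_l$ and $\bh_2^\top\tx_l$ are nonnegative. Consequently, the function in Eq.~\eqref{eq:form} takes the value $f_i$ at every $\bx_i$.
\end{lemma}
\begin{proof}
The first claim follows from \ref{p3} and Lemma~\ref{lem:structure}. The same lemma and Eq.~\eqref{eq:table} give
\[
F(\be_3)=E(\be_3)-\bar\bh_1^\top\be_3<0,\qquad F(\be_r)=E(\be_r)+\bar\bh_2^\top\be_r>0\quad\text{for }r\in\{1,2\}.
\]
Hence $y_lF_l\leq0$ for all $l\in H$, and so $y_l(\bh_1-\bh_2)^\top\tx_l\geq1$. With the sign constraints in Problem~\eqref{eq:convex}, this yields $\bh_1^\top\tx_l>\bh_2^\top\tx_l\geq0$ on $H_+$, and $\bh_2^\top\tx_l>\bh_1^\top\tx_l\geq0$ on $H_-$.
\end{proof}

Problem~\eqref{eq:convex} has a finite convex objective and affine constraints. It therefore has Lagrange multipliers that satisfy complementary slackness: $\lambda_i\geq0$ for the margin constraints, and $\tau_l\geq0$, $l\in H$, for the sign constraints. Stationarity in $\bh_1$ and $\bh_2$ reads
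\begin{equation}\label{eq:stath}
\hat\bh_1=\sum_{i=1}^n\lambda_i\chi_{i1}\bz_i-\sum_{l\in H_-}\tau_l\bz_l,\qquad
-\hat\bh_2=\sum_{i=1}^n\lambda_i\chi_{i2}\bz_i-\sum_{l\in H_+}\tau_l\bz_l.
\end{equation}
Stationarity in $F$ says that $(\lambda_iy_i)_{i\in A\cup R}$ is a subgradient of $\norm{\cdot}_*$ at $F$. Thus, the function $\Psi(\bu)=\sum_i\lambda_iy_i\phi(\bu^\top\pi\tx_i)$ satisfies $|\Psi(\bu)|\leq\norm{\bu}$ on $\reals^2$, and $s_t\Psi(\bu_t)=1$ for all $t$. So $\bu_t$ maximizes $s_t\Psi(\bu)-\norm{\bu}$. By Fermat's rule and the sum rule for the Clarke subdifferential \cite{Cla90}, there are subgradients $\phi'_{i,t}$ of $\phi$ at $\bu_t^\top\pi\tx_i$ such that
\begin{equation}\label{eq:statu}
s_t\bu_t=\sum_{i\in A\cup R}\lambda_i\phi'_{i,t}\,\pi\bz_i.
\end{equation}
We now show that the multipliers of the pins and anchors dominate all the others.

\begin{lemma}\label{lem:mult}
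The following hold:
\begin{enumerate}[label=(\alph*)]
\item $\lambda_i\leq\poly$ for $i\in R$, and $\tau_l\leq\poly$ for $l\in H$.
\item $\lambda_r=\Omega(1/\delta)$ for $r\in A$.
\item $|\lambda_l-\sum_{r\in A}\lambda_r\beta_{rl}|\leq\poly$ for $l\in P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $|\Psi(\bu)|\leq\norm{\bu}$, the multiplier $\lambda_i$ is at most the cost of the network in Lemma~\ref{lem:hat}. Subtracting the equations in \eqref{eq:stath} gives
\[
\hat\bh_1+\hat\bh_2=\sum_{i\in R}\lambda_i(\chi_{i1}-\chi_{i2})\bz_i+\sum_{l\in H}\tau_l\tx_l.
\]
The last coordinate of this identity shows that $\sum_l\tau_l\leq2+\sum_{i\in R}\lambda_i$.

(b) By Lemma~\ref{lem:structure}, $F(\bnu_1)=E(\bnu_1)-\bar\bh_1^\top\bnu_1\leq-1/\delta$. Hence the neurons with $s_t=-1$ have total cost at least $1/\delta$, and one of them has $D_t\leq\delta W$. For this neuron $D_t\geq1-\phi(\bu_t^\top\bnu_1)$, so $\norm{\bu_t-\bnu_1}\leq\sqrt\delta\cdot\poly$. By \ref{p3}, it has $\phi'_{i,t}=\chi_{i1}$ on $R$. By Eq.~\eqref{eq:table}, it is active on anchor $3$ and inactive on anchors $1$ and $2$. Apply $\pi$ to the first equation in \eqref{eq:stath} and subtract Eq.~\eqref{eq:statu}. The terms from $R$ cancel, and we get
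\[
-\sum_{r=1}^2(\lambda_r-\tau_r)\norm{\pi\tx_r}\,\be_r=\pi\hat\bh_1+\bu_t=2\bnu_1+o(1).
\]
Thus $(\lambda_r-\tau_r)\norm{\pi\tx_r}=2m_r+o(1)$ for $r\in\{1,2\}$.

In the same way, $F(\bnu_2)\geq1/\delta$ gives a neuron with $s_t=1$ and $\norm{\bu_t-\bnu_2}\leq\sqrt\delta\cdot\poly$. It is active on anchors $1$ and $2$ and inactive on anchor $3$. The second equation in \eqref{eq:stath} then gives
\[
(\lambda_3-\tau_3)\norm{\pi\tx_3}\,\be_3=-\pi\hat\bh_2-\bu_t=2\be_3+o(1).
\]
Since $\norm{\pi\tx_r}=\Theta(\delta)$ for all three anchors, the claim follows.

(c) Apply $[\cdot]_l$ to the first equation in \eqref{eq:stath}, and use \ref{p1} and part (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The function in Eq.~\eqref{eq:form} is a sum of at most $n+3$ terms $cs\,\phi(\ba^\top\tx)$ with $c>0$, $s\in\{\pm1\}$ and $\norm{\ba}=1$. The triples $(c,s,\ba)$ are $(\norm{\bh_1},1,\hat\bh_1)$, $(\norm{\bh_2},-1,\hat\bh_2)$ and $(c_t,s_t,\pi^\top\bu_t)$. Realize each term by a neuron with $(\bw,b)=\sqrt c\,\ba$ and $v=s\sqrt c$. By Lemma~\ref{lem:pattern}, the resulting $\btheta$ is feasible, and complementary slackness holds with the multipliers $\lambda_i$. It remains to find, for each triple, subgradients $\phi'_i$ of $\phi$ at $\ba^\top\tx_i$ such that
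\begin{equation}\label{eq:goal}
s\ba=\sum_{i=1}^n\lambda_i\phi'_i\bz_i.
\end{equation}
Indeed, multiplying Eq.~\eqref{eq:goal} by $v$ gives the first equation in \eqref{eq:kkt}, and taking its inner product with $(\bw,b)$ gives the second.

For $\bh_1$, take $\phi'_l=1-\tau_l/\lambda_l$ on $H_-$ and $\phi'_i=\chi_{i1}$ elsewhere. By Lemma~\ref{lem:mult} these numbers lie in $[0,1]$. They are valid subgradients by Lemma~\ref{lem:pattern}, since $\tau_l>0$ only if $\bh_1^\top\tx_l=0$. Eq.~\eqref{eq:goal} is now the first equation in \eqref{eq:stath}. The argument for $\bh_2$ is the same, with $H_+$ in place of $H_-$.

For a planar neuron $t$, use the subgradients from Eq.~\eqref{eq:statu} on $A\cup R$. For $l\in P$, define $\phi'_{l,t}$ by
\[
\lambda_l\phi'_{l,t}=-\Big[\sum_{i\in A\cup R}\lambda_i\phi'_{i,t}\bz_i\Big]_l=\sum_{r\in A}\lambda_r\beta_{rl}\phi'_{r,t}\pm\poly.
\]
With this choice, $\sum_{i=1}^n\lambda_i\phi'_{i,t}\bz_i$ has no component in $\ker\pi$. By Eq.~\eqref{eq:statu} it equals $s_t\pi^\top\bu_t$, as required. The neuron has input zero on the pins, so we only need $\phi'_{l,t}\in[0,1]$. Since $\bp_1+\bp_2+\bp_3=\zero$, property \ref{p2} implies that the origin is in the interior of the triangle with vertices $\pi\tx_1,\pi\tx_2,\pi\tx_3$. Therefore $\phi'_{r,t}=1$ for some anchor and $\phi'_{r,t}=0$ for another. Lemma~\ref{lem:mult} and $\beta_{rl}\geq1/2$ now give
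\[
0<\Omega(1/\delta)-\poly\leq\lambda_l\phi'_{l,t}\leq\lambda_l-\Omega(1/\delta)+\poly<\lambda_l.
\]
Thus $\btheta$ is a KKT point. The claims about $\pi$ and $\hat\bh_j$ follow from Proposition~\ref{prop:data} and Lemma~\ref{lem:structure}.
\end{proof}

\subsection{The test error}\label{app:error}

\begin{lemma}\label{lem:error}
In Theorem~\ref{thm:general}, suppose that all means have the same first two coordinates $\bmu'$. Let $\bv\sim\ndist(\bmu',\sigma^2I_2)$, and let $\mathcal W=\{\bu\in\reals^2:\bnu_j^\top\bu<-\sigma d^{-2}\text{ for }j=1,2\}$. Then $\err(\btheta)\geq\kappa\Pr[\bv\in\mathcal W]-o(1)$.
\end{lemma}
\begin{proof}
A test example has $\norm{\tx}\leq d$ w.h.p. If in addition $\pi\tx\in\mathcal W$, then $\bh_1^\top\tx$ and $\bh_2^\top\tx$ are negative, and $\cn_\btheta(\bx)=F(\pi\tx)$. In each cluster, $\pi\tx$ is Gaussian with covariance $\sigma^2(I_2+o(1))$ and a mean within $\sigma d^{-2}$ of $\bmu'$. So $(\pi\tx,y)$ is within $o(1)$ in total variation of $(\bv,y)$, where $\bv$ is independent of $y$. Given $\bv$, we have $yF(\bv)\leq0$ with probability at least $\kappa$.
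\end{proof}

Let $\gamma=\sqrt{d/k}$. Assumption~\ref{ass} gives $k(p+1)\leq(d+1)/10$ and $40\sigma k\sqrt d\ln d\leq d+1$. Hence
\begin{equation}\label{eq:conseq}
kp\leq d/10,\qquad p+1\leq\gamma^2/9,\qquad k\leq0.11d,\qquad\gamma\geq30\sigma\sqrt k\ln d.
\end{equation}
In particular, the eigenvalues of the Gram matrix of the means lie in $[0.9d,1.1d]$.

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Let $\bw_0$ be the vector in the span of the means with $\bw_0^\top\bmu^{(q)}=1$ for all $q$. By the eigenvalue bounds, $\gamma_0=1/\norm{\bw_0}$ satisfies $0.9\gamma^2\leq\gamma_0^2\leq1.1\gamma^2$. Consider the plane spanned by $\bw_0$ and a vector orthogonal to all the means. The KKT conditions are equivariant under orthogonal transformations of $\reals^d$. So we may assume that this plane consists of the first two coordinates, and that every mean has $\bmu'=\gamma_0(-1,1)/\sqrt2$.

Let $\rho^2=1.1d/(\kappa k)$. All means are admissible, and the average of the means of each class has norm at most $\rho$. By Eq.~\eqref{eq:conseq}, $\rho^2/\sigma^2\geq\ln^2d$, so the factor $k^2d^C$ in Theorem~\ref{thm:general} is at most $e^{\rho^2/\sigma^2}$. That theorem therefore applies when the constant in Theorem~\ref{thm:fail} is large enough. For both $j$ we have
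\[
\bnu_j^\top\bmu'=-\big(1/\sqrt{10}+o(1)\big)\gamma_0\leq-\sigma\ln d.
\]
Hence $\Pr[\bv\in\mathcal W]=1-o(1)$, and Lemma~\ref{lem:error} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:succeed}}\label{app:succeed}

For $n\leq d^{10}$, the claim follows from Theorem~\ref{thm:known} with $\epsilon=\delta=1/d$. We therefore assume that $n>d^{10}$. Let $\gamma=\sqrt{d/k}$, $\epsilon=10^{-3}$ and $t=\sigma\sqrt{\ln n}$. We take $c=\epsilon^4$, so that $t\leq\epsilon^2\gamma$. Let $\bxi_i$ be the difference between $\bx_i$ and its cluster mean, and let $\Pi$ now denote the orthogonal projection onto the span of the means.

\begin{lemma}\label{lem:noise}
W.h.p., the following hold:
\begin{enumerate}[label=(\alph*)]
\item $\norm{\Pi\bxi_i}\leq\epsilon\gamma$ for all $i$.
\item $\norm{\sum_i\alpha_i\bxi_i}\leq2\sqrt d\norm{\balpha}+2\epsilon\gamma\norm{\balpha}_1$ for all $\balpha\in\reals^n$.
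\item For every $\bw$ with $\norm{\bw}\leq1$, fewer than $d$ indices $i$ have $|\bw^\top\bxi_i|\geq5t$.
\end{enumerate}
\end{lemma}
\begin{proof}
A standard Gaussian $a\times b$ matrix has norm larger than $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$. So w.h.p. $\norm{\Pi\bxi_i}\leq\sigma\sqrt k+2t$ for all $i$, and (a) follows from Eq.~\eqref{eq:conseq}. Similarly, for a given $s$, a union bound shows that w.h.p. every $s$ of the noise vectors form a matrix of norm at most $\sigma\sqrt d+3t\sqrt s$.

For $s=d$ this bound is less than $5t\sqrt d$, which gives (c). For $s=\lceil k/\epsilon^2\rceil$ it is at most $2\sqrt d$. Sort the entries of $\balpha$ by decreasing magnitude and split them into blocks of size $s$. The Euclidean norms of the blocks sum to at most $\norm{\balpha}+\norm{\balpha}_1/\sqrt s$, which gives (b).
\end{proof}

The main step is a bound on the norm of all KKT points.

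\begin{lemma}\label{lem:norm}
On the event of Lemma~\ref{lem:noise}, every KKT point satisfies $\sum_j|v_j|\,\norm{(\bw_j,b_j)}\leq d^2$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:kkt}, $\norm{(\bw_j,b_j)}=|v_j|$. Moreover, $\Lambda:=\sum_jv_j^2=\sum_i\lambda_iy_i\cn_\btheta(\bx_i)=\sum_i\lambda_i$. Discard the zero neurons, and let $\bu_j=(\bw_j,b_j)/|v_j|$ and $s_j=v_j/|v_j|$.

Let $\bu=\sum_qy^{(q)}\bmu^{(q)}$. By Eq.~\eqref{eq:conseq}, $y^{(q)}\bu^\top\bmu^{(q)}\geq0.9d$ and $\norm{\bu}^2\leq1.1kd$. With Lemma~\ref{lem:noise}(a), this gives $y_i\hat\bu^\top\bx_i\geq0.8\gamma$ for all $i$. Taking the inner product of $s_j\bu_j=\sum_i\lambda_i\phi'_{i,j}\bz_i$ with $(\hat\bu,0)$, we get
\begin{equation}\label{eq:active}
\sum_i\lambda_i\phi'_{i,j}\leq1.25/\gamma\qquad\text{for every }j.
\end{equation}
Every example gives a positive input to some neuron, so $\lambda_i\leq1.25/\gamma$ for all $i$.

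Call cluster $q$ \emph{covered} if $\bu_j^\top\tilde\bmu^{(q)}\geq5t$ for some $j$. By Lemma~\ref{lem:noise}(c), this neuron has a positive input on all but at most $d$ examples of the cluster. Hence the set $I$ of examples in covered clusters satisfies
\begin{equation}\label{eq:covered}
\sum_{i\in I}\lambda_i\leq1.25\,k(d+1)/\gamma\leq d^2/2.
\end{equation}

Fix a neuron $j$, and let $\alpha_i=\lambda_i\phi'_{i,j}$ and $\bxi=\sum_i\alpha_iy_i\bxi_i$. Let $Q$ be the set of uncovered clusters with label $s_j$, and let $J$ be the set of their examples. For $q\in Q$, let $a_q$ be the sum of the $\alpha_i$ over cluster $q$. Then
\[
5t>\bu_j^\top\tilde\bmu^{(q)}\geq d\,a_q-(p+1)\norm{\balpha}_1-|\bxi^\top\bmu^{(q)}|.
\]
By Eq.~\eqref{eq:active}, we have $(p+1)\norm{\balpha}_1\leq0.14\gamma$ and $\sum_q(\bxi^\top\bmu^{(q)})^2\leq1.1d\norm{\Pi\bxi}^2\leq2\epsilon^2d$. So the vector $\ba=(a_q)_{q\in Q}$ satisfies
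\[
\sqrt d\,\norm{\ba}\leq5t/\gamma+0.14+\sqrt2\,\epsilon\leq0.15.
\]
Since $\sum_{i\in J}\alpha_i^2\leq\norm{\ba}^2$, Lemma~\ref{lem:noise}(b) gives
\[
\Big\|\sum_{i\in J}\alpha_i\tx_i\Big\|\leq\sqrt{1.1d+k}\,\norm{\ba}+2\sqrt d\,\norm{\ba}+2.5\epsilon\leq3.1\cdot0.15+2.5\epsilon<\tfrac12.
\]
The second equation in \eqref{eq:kkt} says that $s_j\sum_i\lambda_iy_i\phi(\bu_j^\top\tx_i)=1$. In this sum, the terms outside $I\cup J$ are nonpositive, and the terms in $J$ add up to $\bu_j^\top\sum_{i\in J}\alpha_i\tx_i<1/2$. Therefore
\[
s_j\sum_{i\in I}\lambda_iy_i\phi(\bu_j^\top\tx_i)\geq\tfrac12.
\]
Multiplying by $v_j^2$ and summing over $j$ gives $\sum_{i\in I}\lambda_i=\sum_{i\in I}\lambda_iy_i\cn_\btheta(\bx_i)\geq\Lambda/2$. By Eq.~\eqref{eq:covered}, $\Lambda\leq d^2$.
\end{proof}

To finish, consider the class of all networks that satisfy the bound in Lemma~\ref{lem:norm}. By contraction, its Rademacher complexity is $O\big(d^2\sqrt{\E\norm{\tx}^2/n}\big)=O(d^{-5/2})$. The ramp loss $\min\{1,\phi(1-y\cn_\btheta(\bx))\}$ is $1$-Lipschitz in the output. By symmetrization and contraction \cite{BM02}, the largest gap over the class between its population and empirical averages has expectation $O(d^{-5/2})$. By Markov's inequality, this gap is at most $1/d$ w.h.p. A KKT point has empirical ramp loss zero, and its test error is at most its population ramp loss. This proves Theorem~\ref{thm:succeed}.

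\section{Proofs of Theorems~\ref{thm:random} and~\ref{thm:xor}}\label{app:nonsep}

We first show that a random mixture has no informative four-dimensional projection.

\begin{lemma}\label{lem:projections}
In the setting of Theorem~\ref{thm:random}, the following holds w.h.p. over the means. For every $4\times d$ matrix $U$ with orthonormal rows, every classifier that depends only on $U\bx$ has error at least $\frac12-o(1)$.
\end{lemma}
\begin{proof}
Let $\psi$ be the standard Gaussian density on $\reals^4$. The least error of such a classifier is $(1-\Delta(U))/2$, where
\[
\Delta(U)=\int_{\reals^4}\Big|\frac1k\sum_{q=1}^ky^{(q)}\psi(\bv-U\bmu^{(q)})\Big|\,d\bv.
\]
Fix $U$, and let $\bmu$ be a random mean. The labels are balanced, so the sum has expectation zero for each $\bv$. Bounding its variance and applying Cauchy--Schwarz, we get
\[
\E\Delta(U)\leq\frac1{\sqrt k}\Big(\int\frac{d\bv}{1+\norm{\bv}^6}\Big)^{1/2}\Big(\E\int(1+\norm{\bv}^6)\,\psi(\bv-U\bmu)^2\,d\bv\Big)^{1/2}=O(1/\sqrt k),
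\]
where we used $\E\norm{U\bmu}^6=O(1)$. Changing one mean changes $\Delta(U)$ by at most $2/k$. By McDiarmid's inequality, $\Delta(U)$ exceeds its expectation by $u$ with probability at most $e^{-ku^2/2}$. Finally, $\Delta$ is $\sqrt d$-Lipschitz in $U$, and the set of matrices $U$ has a $(1/d)$-net of size $d^{O(d)}$. A union bound shows that w.h.p.
\[
\sup_U\Delta(U)=O\big(\sqrt{d\ln(d)/k}+1/\sqrt d\big)=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Take $\rho=2$. Since $\E\norm{\bmu'}^2=2$, each mean is admissible with probability at least $1/2$. So w.h.p. each class has at least $k/8$ admissible means. Conditioned on which means are admissible, they are independent and symmetrically distributed. Their average within a class thus has expected squared norm at most $8d/k=o(1)$. Hence Theorem~\ref{thm:general} applies w.h.p. The network in Eq.~\eqref{eq:form} depends on $\bx$ through four linear functionals, and Lemma~\ref{lem:projections} gives the bound on its error.
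\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
Choose coordinates in which $\bmu'=\zero$ for all the means, and apply Theorem~\ref{thm:general} with $\rho=1$. The cone $\{\bu:\bnu_1^\top\bu<0,\ \bnu_2^\top\bu<0\}$ has angle $\arccos(4/5)+o(1)$, which is more than $36.8$ degrees. By Lemma~\ref{lem:error},
\[
\err(\btheta)\geq\frac12\cdot\frac{36.8}{360}-o(1)>\frac1{20}.\qedhere
\]
\end{proof}

\end{document}
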